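# Optimal Learning of Preferred Distributions from Offline Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-guided generation seeks a generator of the data that users rank highly, trained on short rankings of real samples collected in advance. We determine how long and how numerous these rankings must be. Users belong to $K$ hidden groups with arbitrary orders and weights. The target reweights the data by a function of percentile rank, and error is measured by a critic class of VC dimension $d$. For reweightings with sufficiently many jumps, lists of length $r$ are necessary and sufficient. Here $r=\lfloor\log_2K\rfloor+2$ for the preferred distribution of the whole population, and $r=2\lfloor\log_2K\rfloor+2$ for those of the individual groups. The same integer governs the cost: up to logarithms, the minimax number of lists for error $\varepsilon$ is
$$\varepsilon^{-r}+d\,\varepsilon^{-\min\{r,3\}}.$$
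The upper bounds need no reward model, no separation between groups and no minimum group weight. With interaction, about $d\varepsilon^{-2}$ lists suffice for every fixed $K$. Offline annotation therefore has a polynomial price as soon as there are two groups.

**Keywords:** Controllable Generation, Partial Preferences, Mixture of Rankings, Minimax Sample Complexity, Multilevel Monte Carlo

## 1. Introduction

Rankings offer a convenient way to steer a generative model. In generative adversarial ranking nets (GARNet; Yao et al., 2024), users order short lists of real samples, and the generator should then favor the highly ranked part of the data. The target is a reweighting of the data by rank. Examples are (1) the top fraction of the data, (2) a mixture of quantile classes in prescribed proportions, and (3) the law of the best of $N$ draws. All annotation takes place before training.

However, the analysis of Yao et al. concerns a population objective and a single user order. It specifies the class proportions when each list contains a sample of every class, and their experiments show that the proportions drift for shorter lists. They leave open both noisy preferences and mixtures of users with unknown group affiliation. A basic question thus remains: *when can a prescribed preferred distribution be learned from offline partial rankings, and at what cost?*

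There are three difficulties. First, percentile rank is a global quantity, and measuring it accurately for every training sample is too expensive. Second, different answers cannot be attributed to the same group, and groups may be nearly identical or very small. Third, an offline learner does not know where the groups disagree, so it cannot aim its lists there.

We address these difficulties by ranking many samples coarsely and few samples accurately. Long lists are used in a quantity that depends only logarithmically on the critic's dimension. Triples then carry their information to the rest of the data. Our contributions are as follows:

- We find the exact list length and, up to logarithms, the minimax number of lists for every number of hidden groups (Theorem 3). Each doubling of $K$ adds one to both the list length and the exponent for the population's distribution. It adds two for the groups' distributions.
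- For a single order, we learn every bounded monotone reweighting from $\tilde O(d\varepsilon^{-2})$ offline pairs, however complicated the order is.
- We obtain the optimal cost of learning the best-of-$N$ distribution (Corollary 15), separate offline from interactive annotation (Proposition 16), and extend the guarantees to noisy answers.

## 2. Background and Problem Statement

We first review the closest work, then formulate the problem and state the main result.

### 2.1 Learning from Partial Preferences

For a single order, Braverman et al. (2016) show that $Dn$ non-adaptive comparisons misplace $\Omega(n/D)$ of $n$ elements when splitting them at the median. They give a matching algorithm, for moderate $D$, based on reference elements. Selecting the preferred half of $d\varepsilon^{-2}$ samples with error rate $\varepsilon$ therefore takes at least order $d\varepsilon^{-3}$ comparisons. We show that learning its distribution is cheaper.

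For mixtures, Mao and Wu (2022) prove that $K$ permutations of a finite set are identified by their exact listwise marginals if and only if the lists have length at least $2\lfloor\log_2K\rfloor+2$. Their queries are adaptive. Our threshold for individual groups is the counterpart of theirs, and we use their parity construction (see also Liu and Moitra, 2018). They find the same integer as the exponent of the noise parameter when learning from full Mallows rankings.

Halpern et al. (2024), extending Bentert and Skowron (2020), characterize the positional voting rules computable from short lists when the population is unrestricted. Their hard population contains factorially many orders. We use a nested version of their parity idea with only exponentially many, and prove that this number is the smallest possible.

Recent work on heterogeneous preference alignment assumes logit or Plackett–Luce responses (Chidambaram et al., 2025; Aiyer and Shao, 2026; Li et al., 2026). To our knowledge, the threshold $\lfloor\log_2K\rfloor+2$ and the minimax rates below are new.

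### 2.2 Our Problem: Generation from a Mixture of Offline Preferences

**Definition 1 (Mixture of preferences)** *An instance consists of weights $\lambda_1,\dots,\lambda_K\ge0$ summing to one and the law of a sample $\xi=(X,U_1,\dots,U_K)\in\mathcal X\times[0,1]^K$, where each percentile rank $U_k$ is uniform. Group $k$ prefers samples with larger $U_k$.*

*The learner has unlimited i.i.d. samples and sees only their $X$-components. It submits $M$ lists of at most $l$ samples. Each list is ordered by an undisclosed group drawn independently from $\lambda$. An offline learner fixes all lists before receiving any answer. Its lists may overlap, repeat, and depend on the observed $X$'s.*

This covers arbitrary score functions on $\mathcal X$, with ties broken by an auxiliary uniform variable attached to each sample.

**Definition 2 (Preferred distributions)** *A profile is a bounded nondecreasing function $w:[0,1]\to[0,\infty)$ with integral one. It defines*
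$$P_{w,k}(A)=\mathbb E[w(U_k)1_A(X)],\qquad P_w=\sum_k\lambda_kP_{w,k},\qquad \Gamma_w=\sum_k\lambda_k\delta_{P_{w,k}}.$$

**Example.** GARNet targets a mixture of $T$ quantile classes with decreasing proportions. This corresponds to a step profile with $T-1$ jumps. Best-of-$N$ corresponds to $w(u)=Nu^{N-1}$.

Fix a countable class $\mathcal F$ of measurable sets, the critics, with VC dimension $2\le d<\infty$. Write $\|Q\|_{\mathcal F}=\sup_{A\in\mathcal F}|Q(A)|$. We study two tasks.

- In the **pooled task**, the learner outputs a probability measure $\hat P$, with loss $\|\hat P-P_w\|_{\mathcal F}$.
- In the **groupwise task**, it outputs a weighted collection $\hat\Gamma$ of at most $K$ probability measures. The loss is the Wasserstein-1 distance $\mathsf W(\hat\Gamma,\Gamma_w)$ with ground distance $\|\cdot\|_{\mathcal F}$.

The second task asks for a conditional generator without group labels. For either task, let $M^*(\varepsilon)$ be the least $M$ for which an offline learner, knowing $K$ and $w$, has expected loss at most $\varepsilon$ on every instance.

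**Theorem 3 (List length and sample complexity)** *Let $m=\lfloor\log_2K\rfloor+1$. Put $r=m+1$ for the pooled task and $r=2m$ for the groupwise task, and let*
$$\Phi(\varepsilon)=\varepsilon^{-r}+d\,\varepsilon^{-\min\{r,3\}}.$$

*(a) If $l\ge r$, then for every profile and every $\varepsilon\le1/2$,*
$$M^*(\varepsilon)\le C\,\Phi(\varepsilon/\|w\|_\infty)\,\log^C(d\|w\|_\infty/\varepsilon),$$
*where $C$ depends only on $K$.*

*(b) Suppose $w$ has at least one jump in $(0,1)$ for the pooled task, or at least $m$ jumps for the groupwise task. There are $c,\varepsilon_0>0$, depending only on $K,l,w$, such that $M^*(\varepsilon)\ge c\,\Phi(\varepsilon)$ for $\varepsilon<\varepsilon_0$. If $l<r$, then $M^*(\varepsilon)=\infty$ for these $\varepsilon$.*

Table 1: Minimum list length and number of lists, up to logarithms.

| $K$ | Pooled length | Pooled lists | Groupwise length | Groupwise lists |
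|---|---|---|---|---|
| 1 | 2 | $d\varepsilon^{-2}$ | 2 | $d\varepsilon^{-2}$ |
| 2–3 | 3 | $d\varepsilon^{-3}$ | 4 | $\varepsilon^{-4}+d\varepsilon^{-3}$ |
| 4–7 | 4 | $\varepsilon^{-4}+d\varepsilon^{-3}$ | 6 | $\varepsilon^{-6}+d\varepsilon^{-3}$ |
| 8–15 | 5 | $\varepsilon^{-5}+d\varepsilon^{-3}$ | 8 | $\varepsilon^{-8}+d\varepsilon^{-3}$ |

Sections 3–5 prove part (a), and Section 6 proves part (b).

## 3. Multilevel Ranking

Call a number dyadic if it equals $2^{-j}$ for an integer $j\ge0$. Fix a dyadic $\tau\le1/2$. The notation $\tilde O$ hides factors $C\log^C(d/\tau)$ with $C=C(K)$. "With high probability" (w.h.p.) means with failure probability at most $(\tau/d)^{C'}$, where $C'$ can be made arbitrarily large by enlarging the hidden constants. We only intersect polynomially many such events.

We will reach loss $\tilde O(\tau\|w\|_\infty)$ w.h.p. using $\tilde O(\Phi(\tau))$ lists. Losses are at most one, so Theorem 3(a) follows by taking $\tau$ smaller than $\varepsilon/\|w\|_\infty$ by a polylogarithmic factor. We may assume $\mathcal X\in\mathcal F$, which adds at most one to $d$.

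It suffices to handle thresholds. Write $w(u)=\omega([0,u))$ almost everywhere, where $\omega$ is a measure of mass at most $\|w\|_\infty$. With $G_{k,t}(A)=\Pr(X\in A,\,U_k>t)$, we have
$$P_{w,k}=\int G_{k,t}\,\omega(dt),\qquad \|G_{k,t}-G_{k,t'}\|_{\mathcal F}\le|t-t'|.\tag{1}$$
Estimates of $G_{k,t}$ with error $\tilde O(h)$ on a grid of spacing $h$ thus give a signed measure within $\tilde O(h\|w\|_\infty)$ of $P_{w,k}$. Replacing it by a nearly closest probability measure preserves this bound.

### 3.1 Demixing Comparisons

To *probe* a list at precision $\eta\in[\tau,1]$ is to submit it $\tilde O(\eta^{-2})$ times. By Hoeffding's inequality, the probe is w.h.p. *accurate*: it estimates the probability of every event concerning the list's order within $4^{-K}\eta/2$. At precision $\eta$, call group $k$ *heavy* if $\lambda_k>2\eta$.

The next lemma uses the isolation argument of Wigderson and Yehudayoff (2016) and Mao and Wu (2022).

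**Lemma 4 (Demixing)** *Fix $n$ pairwise comparisons. Let $z_k\in\{0,1\}^n$ be their outcomes for group $k$, and let $\mu=\sum_k\lambda_k\delta_{z_k}$. For every set of at most $m$ comparisons, probe the list of samples involved at precision $\eta$. If the probes are accurate, they yield a probability measure $\hat\mu$ with at most $K$ atoms and $\|\hat\mu-\mu\|_1\le\eta$.*

**Proof** Choose any $\hat\mu$ with at most $K$ atoms whose marginals on at most $m$ coordinates match the estimates within $4^{-K}\eta/2$. One exists, since $\mu$ qualifies. The difference $\pi=\hat\mu-\mu$ has at most $2K<2^{m+1}$ support points. It gives each pattern on at most $m$ coordinates a mass of absolute value at most $4^{-K}\eta$.

In any nonempty subset of the support, some point is isolated by at most $m$ coordinates. To find it, repeatedly take a nonconstant coordinate and keep the points having its less frequent value. Each step at least halves the set.

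We can therefore enumerate the support as $v_1,v_2,\dots$ so that each $v_i$ is isolated from the later points. Then $|\pi(v_i)|\le4^{-K}\eta+\sum_{j<i}|\pi(v_j)|$, and induction gives $\|\pi\|_1\le(2^{2K}-1)4^{-K}\eta$. ∎

In particular, $z_k$ is an atom of $\hat\mu$ for every heavy $k$. Moreover, $k\sim\lambda$ and $v\sim\hat\mu$ can be coupled so that
$$\Pr(k\text{ is heavy and }v=z_k)\ge1-(2K+1)\eta.\tag{2}$$
The lists have length at most $2m$, and at most $m+1$ if all comparisons share a sample.

### 3.2 Combining Coarse and Accurate Labels

We use a standard consequence of symmetrization, Sauer's lemma and Bousquet's inequality (Boucheron et al., 2013, Chapters 12–13). Let $(X_i,D_i)$ be i.i.d. with $|D|\le1$, and put $L=d\log(2N)+\log(1/\zeta)$. With probability at least $1-\zeta$,
$$\sup_{A\in\mathcal F}\Big|\frac1N\sum_{i=1}^ND_i1_A(X_i)-\mathbb E[D1_A(X)]\Big|\le C\Big(\sqrt{\frac{L\,\mathbb E|D|}{N}}+\frac LN\Big).\tag{3}$$
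The following estimator is a form of multilevel Monte Carlo (Giles, 2008).

**Lemma 5 (Multilevel estimate)** *Let $h=2^{-J}\ge\tau$ and $g(\xi)\in[0,1]$. Suppose that for $0\le j\le J$, a label $g_j\in[0,1]$ of a fresh sample $\xi$ can be computed from at most $c_j$ offline lists, where $c_j$ is nondecreasing, and that*
$$\mathbb E|g_j-g(\xi)|=\tilde O(2^{-j}).$$
*Then $O(dh^{-2}\sum_j2^{-j}c_j)$ offline lists estimate the measure $A\mapsto\mathbb E[g(\xi)1_A(X)]$ within $\tilde O(h)$ in $\|\cdot\|_{\mathcal F}$, w.h.p. To estimate only $\mathbb Eg(\xi)$, one may replace $d$ by $1$.*

**Proof** Put $g_{-1}=0$. At level $j$, draw $N_j=dh^{-2}2^{-j}$ fresh samples and compute $D_j=g_j-g_{j-1}$ for each. Output
$$\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}D_{j,i}\,\delta_{X_{j,i}}.$$
The expectations telescope, so the bias is at most $\mathbb E|g_J-g|=\tilde O(h)$. Since $\mathbb E|D_j|=\tilde O(2^{-j})$ and $N_j\ge d/h$, Eq. (3) bounds the deviation of each level by $\tilde O(h)$. ∎

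We apply this lemma conditionally on shared reference samples, called *anchors*, and on answers that do not involve the fresh samples. Given anchors $a_1,a_2,\dots$, let $\mathcal A_j$ denote the first $2^j$.

### 3.3 Locating Samples with Triples

The *box* of two samples $b,c$ is the smallest axis-parallel box containing their rank vectors. Almost surely, a fresh sample lies in this box exactly when every group ranks it between $b$ and $c$.

Say that $\xi$ *passes* $(b,c)$ at precision $\eta$ if a probe of $\{\xi,b,c\}$ puts $\xi$ in the middle with estimated probability at least $1-\eta$. For an accurate probe:

- **(T1)** If $\xi$ lies in the box, it passes.
- **(T2)** If $\xi$ passes, the groups that do not rank it between $b$ and $c$ have total weight at most $2\eta$.

We need the following theorem of Bárány and Lehel (1987). *For each $K$ there is $C_K$ such that every finite $V\subset\mathbb R^K$ has a subset of at most $C_K$ points whose pairs span boxes covering $V$.*

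**Lemma 6 (Box cover)** *Fix a measurable $S\subseteq[0,1]^K$ and draw $n\le1/\tau$ anchors. W.h.p. there are at most $C_K^2$ pairs of anchors in $S$ such that a fresh sample falls in $S$, but outside all their boxes, with probability $\tilde O(1/(n+1))$.*

**Proof** We use sample compression (Littlestone and Warmuth, 1986), and may assume $n>2C_K$. For an index set $I$ of size at most $C_K$, let $E_I$ be $S$ minus the boxes spanned by those anchors in $S$ that are indexed by $I$. The probability that $E_I$ has mass above $\alpha$ and contains no other anchor is at most $(1-\alpha)^{n-C_K}$.

There are at most $(n+1)^{C_K}$ sets $I$. Hence w.h.p. every $E_I$ containing no anchor has mass $\tilde O(1/n)$. The covering theorem supplies such an $I$. Single-point boxes have mass zero and can be discarded. ∎

### 3.4 Merging Scales

We cannot afford to estimate ranks and group weights accurately in the same run. Instead, we trade one against the other and merge the runs. Two probability measures are *$(\alpha,\beta)$-close* if they have a coupling under which the distance exceeds $\alpha$ with probability at most $\beta$.

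**Lemma 7 (Merging)** *Let $\nu$ have at most $K$ atoms in a pseudometric space of diameter at most one. Let $\rho$ be dyadic and $\Lambda\ge1$. For each dyadic $h\in[\rho,1]$, let $\hat\nu_h$ be finitely supported and $(\Lambda h,\Lambda\rho/h)$-close to $\nu$. Choose any $\hat\nu$ with at most $K$ atoms that has this same closeness to every $\hat\nu_h$. Then*
$$\mathsf W(\hat\nu,\nu)=O\big(K\Lambda^2\rho\log(2/\rho)\big).$$
*If the space is $[0,1]$, then also, for every $t\in[0,1]$,*
$$|\hat\nu((t,1])-\nu((t,1])|\le\min\Big\{1,\frac{8\Lambda^2\rho}{\operatorname{dist}(t,\operatorname{supp}\nu)}\Big\}.\tag{4}$$

**Proof** Gluing couplings shows that $\hat\nu$ and $\nu$ are $(2\Lambda h,2\Lambda\rho/h)$-close for every $h$. Let $q$ be the distance in Eq. (4). If $q\le2\Lambda\rho$, the bound is trivial. Otherwise take the largest dyadic $h$ with $2\Lambda h<q$, so that $h\in[\rho,1]$ and $4\Lambda h\ge q$. Coupled points lie on opposite sides of $t$ with probability at most $2\Lambda\rho/h\le8\Lambda^2\rho/q$.

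In a general space, push both measures forward by a 1-Lipschitz function, which we may take to have values in $[0,1]$. This preserves closeness. Integrating Eq. (4) over $t$ bounds the difference of the means by $O(K\Lambda^2\rho\log(2/\rho))$. Kantorovich duality finishes the proof. ∎

## 4. Multilevel Ranking for the Distribution of Each Group

We start with the groupwise task. For $K=1$, it coincides with the pooled task.

**Proposition 8** *Offline lists of length at most $2m$ achieve groupwise loss $\tilde O(\tau\|w\|_\infty)$ w.h.p. Their number is $\tilde O(d\tau^{-2})$ for $K=1$ and $\tilde O(\tau^{-2m}+d\tau^{-3})$ for $K\ge2$.*

**Proof** Perform Steps #1–#3 for each $h=2^{-J}\in[\tau,1]$, at precision $\eta=\tau/h$.

**#1 Recover the orders of the anchors.** Draw $1/h$ anchors and apply Lemma 4 to all comparisons among them. This takes $O(h^{-2m})$ probes and yields $\hat\mu$.

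**#2 Estimate the measure above each anchor.** Fix an atom $v$ of $\hat\mu$ and an anchor $a$. At level $j$, probe a fresh sample $\xi$ with every pair in $\mathcal A_j$. Set $g_j=1$ if $\xi$ passes a pair whose members both lie above $a$ according to $v$, and set $g_j=0$ otherwise.

Suppose $v=z_k$ with $k$ heavy, and let $g(\xi)=1\{U_k(\xi)>U_k(a)\}$. By (T2), accurate probes never give $g_j=1$ when $g=0$. For the opposite error, condition on $a$ and apply Lemma 6 to $\mathcal A_j\setminus\{a\}$ with $S=\{u:u_k>U_k(a)\}$. Together with (T1), this gives $\mathbb E|g_j-g|=\tilde O(2^{-j})$.

Each label costs $c_j=\tilde O(4^j\eta^{-2})$ lists. By Lemma 5, $\tilde O(dh^{-3}\eta^{-2})$ lists give an estimate satisfying
$$\|\hat G_{v,a}-G_{k,U_k(a)}\|_{\mathcal F}=\tilde O(h).\tag{5}$$
The lists do not depend on $(v,a)$. They are therefore offline, and the same answers give Eq. (5) for all anchors and all heavy groups.

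For $K=1$, we instead compare $\xi$ with each anchor in $\mathcal A_j$, and set $g_j=1$ if it beats one lying above $a$. This label has no false positives and equals one on all the boxes used above. Now $c_j=\tilde O(2^j\eta^{-2})$, so the cost falls to $\tilde O(dh^{-2}\eta^{-2})$.

**#3 Calibrate the thresholds.** For a grid point $t$, choose the anchor $a$ minimizing $|\hat G_{v,a}(\mathcal X)-(1-t)|$. We have $G_{k,u}(\mathcal X)=1-u$, and w.h.p. the anchors' ranks are $\tilde O(h)$-dense in $[0,1]$. Hence the chosen anchor satisfies $|U_k(a)-t|=\tilde O(h)$.

Eq. (1) now gives a probability measure $\hat P_v$ within $\tilde O(h\|w\|_\infty)$ of $P_{w,k}$. By Eq. (2), the measure $\sum_v\hat\mu(v)\delta_{\hat P_v}$ is $(\Lambda h,\Lambda\tau/h)$-close to $\Gamma_w$ in the distance $\|\cdot\|_{\mathcal F}/\|w\|_\infty$, for a known $\Lambda=\tilde O(1)$.

**#4 Merge.** Lemma 7 with $\rho=\tau$ gives the claimed loss. For $K\ge2$, scale $h$ costs $\tilde O(\tau^{-2}(h^{2-2m}+dh^{-1}))$, which is largest at $h=\tau$. For $K=1$, each scale costs $\tilde O(d\tau^{-2})$. ∎

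## 5. Multilevel Ranking for the Pooled Distribution

Let $K\ge2$, so that $m\ge2$. Lists of length $m+1$ cannot identify the groups. We instead estimate the weight of the users who place a given sample above a threshold:
$$\theta_t(\xi)=\sum_k\lambda_k1\{U_k(\xi)>t\},\qquad \sum_k\lambda_kG_{k,t}(A)=\mathbb E[\theta_t(\xi)1_A(X)].\tag{6}$$

### 5.1 Labeling One Sample with Long Lists

**Lemma 9** *For dyadic $\rho\ge\tau$, one can use $\tilde O(\rho^{-m})$ offline lists of length at most $m+1$ to compute labels $\hat\theta_t\in[0,1]$ of a fresh sample $\xi$ such that $\mathbb E|\hat\theta_t-\theta_t(\xi)|=\tilde O(\rho)$ for every $t$.*

**Proof** Condition on $\xi$ and put $\nu=\sum_k\lambda_k\delta_{U_k(\xi)}$. Define $f_k(y)=1\{U_k(\xi)>U_k(y)\}$. Its mean over a fresh sample $y$ is $U_k(\xi)$. Perform Steps #1 and #2 for each $h=2^{-J}\in[\rho,1]$, at precision $\eta=\rho/h$.

**#1 Find the groups' patterns.** Draw $1/h$ new anchors and demix their comparisons with $\xi$. This takes $O(h^{-m})$ probes and yields $\hat\mu$.

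**#2 Estimate the rank belonging to each pattern.** For a fresh $y$ and $j\le J$, demix the comparisons of $\xi$ with $\mathcal A_j\cup\{y\}$. The probes not involving $y$ were made in Step #1, so only $O(2^{j(m-1)})$ new ones are needed. For an atom $v$ of $\hat\mu$, let $g_j$ be the bit $b$ for which the pattern $(v|_{\mathcal A_j},b)$ has the larger estimated mass.

Suppose $v=z_k$ with $k$ heavy, and that the probes are accurate. The correct extension has estimated mass above $\eta$, and hence so does the selected one. The selected extension therefore has positive true mass. Thus $g_j=f_{k'}(y)$ for some $k'$ such that $f_{k'}=f_k$ on $\mathcal A_j$.

A fixed set of mass $\alpha$ misses $\mathcal A_j$ with probability at most $e^{-\alpha2^j}$. Apply this to each of the sets $\{f_k\ne f_{k'}\}$. W.h.p. over the anchors, we obtain $\mathbb E|g_j-f_k(y)|=\tilde O(2^{-j})$.

The scalar case of Lemma 5 now gives $\hat u_v\in[0,1]$ with $|\hat u_v-U_k(\xi)|=\tilde O(h)$. The lists do not depend on $v$, and their number is
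$$\tilde O\Big(\eta^{-2}h^{-2}\sum_{j\le J}2^{j(m-2)}\Big)\overset{①}{=}\tilde O(\rho^{-2}h^{2-m})\overset{②}{=}\tilde O(\rho^{-m}).$$
Here ① uses $m\ge2$ and $\eta h=\rho$, and ② uses $h\ge\rho$. Step #1 obeys the same bound.

**#3 Merge.** By Eq. (2), w.h.p. $\sum_v\hat\mu(v)\delta_{\hat u_v}$ is $(\Lambda h,\Lambda\rho/h)$-close to $\nu$, with $\Lambda=\tilde O(1)$. Take $\hat\nu$ from Lemma 7 and put $\hat\theta_t=\hat\nu((t,1])$. Eq. (4) bounds the error by
$$\sum_k\min\Big\{1,\frac{8\Lambda^2\rho}{|U_k(\xi)-t|}\Big\}.$$
Each $U_k(\xi)$ is uniform, so this has expectation $\tilde O(\rho)$. ∎

### 5.2 Transferring the Labels with Triples

Using Lemma 9 directly in Lemma 5 would cost $d\tau^{-(m+1)}$ lists. We avoid multiplying by $d$ by using the expensive labels only to train a cheaper labeling rule.

**Lemma 10** *Let $\rho=2^{-J}\ge\tau$ and $t\in[0,1]$. From $\tilde O(\rho^{-(m+1)})$ offline lists of length at most $m+1$, one can w.h.p. construct a rule $H$ with values in $[0,1]$ and $\mathbb E|H-\theta_t(\xi)|=\tilde O(\rho)$. The rule uses $\tilde O(\rho^{-2})$ triples per fresh sample. None of the lists depends on $t$ or on any answer.*

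**Proof** Draw $1/\rho$ anchors. The *transcript* of a sample records, for every $j\le J$ and every pair in $\mathcal A_j$, whether the sample passes that pair at precision $\eta_j=2^j\rho$. It costs $\tilde O(\sum_j4^j\eta_j^{-2})=\tilde O(\rho^{-2})$ triples.

A *rule* is a sequence of at most $2^KC_K^2(J+1)$ entries. Each entry consists of a level $j$, a pair in $\mathcal A_j$, and a value in $\rho\mathbb Z\cap[0,1]$. The rule returns the value of the first entry passed, or zero if none is passed. There are $\exp(\tilde O(1))$ rules.

**#1 A good rule exists.** Split $[0,1]^K$ into the $2^K$ cells on which $(1\{u_k>t\})_k$ is constant. The function $\theta_t$ is constant on each cell. Apply Lemma 6 to every cell and every $\mathcal A_j$. List the resulting pairs by increasing level, and give each the rounded value of $\theta_t$ on its cell. Call this rule $H^*$.

Let $j(\xi)$ be the first level at which a listed box contains $\xi$, or $J+1$ if there is none. By Lemma 6, $\Pr(j(\xi)\ge j)=\tilde O(2^{-j})$.

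Suppose $j(\xi)\le J$ and the probes are accurate. By (T1), the first entry passed has level at most $j(\xi)$. A group that ranks $\xi$ between that entry's anchors puts all three samples on the same side of $t$. So (T2) bounds the error by $2\eta_{j(\xi)}+\rho$. Consequently,
$$\mathbb E|H^*-\theta_t(\xi)|=\tilde O\Big(\rho+2^{-J}+\sum_{j\le J}2^{-j}\eta_j\Big)=\tilde O(\rho).$$

**#2 A good rule can be selected.** Draw $1/\rho$ samples. For each, collect its transcript and its label $\hat\theta_t$ from Lemma 9, using new auxiliary samples each time. This costs $\tilde O(\rho^{-(m+1)})$ lists. Choose the rule $H$ minimizing the empirical mean of $|H-\hat\theta_t|$.

These losses lie in $[0,1]$. By Bernstein's inequality and a union bound, w.h.p. the empirical and true means of every rule agree up to a factor two and an additive $\tilde O(\rho)$. Comparing $H$ with $H^*$ and using Lemma 9 gives $\mathbb E|H-\theta_t(\xi)|=\tilde O(\rho)$. ∎

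**Proposition 11** *For $K\ge2$, a total of $\tilde O(\tau^{-(m+1)}+d\tau^{-3})$ offline lists of length at most $m+1$ achieves pooled loss $\tilde O(\tau\|w\|_\infty)$ w.h.p.*

**Proof** For each dyadic $2^{-j}\ge\tau$, let $g_j$ be the rule of Lemma 10 with $\rho=2^{-j}$. Constructing these rules costs $\tilde O(\tau^{-(m+1)})$. Apply Lemma 5 with $g=\theta_t$, $h=\tau$ and $c_j=\tilde O(4^j)$. It estimates the measure in Eq. (6) within $\tilde O(\tau)$ at cost $\tilde O(d\tau^{-3})$. The same answers serve all grid points $t$, so Eq. (1) gives the claim. ∎

Propositions 8 and 11 prove Theorem 3(a).

## 6. Lower Bounds for a Mixture of Preferences

We hide the relevant information in narrow windows of ranks, so that a list reveals it only if many of its samples fall there. Write $W(u)=\int_0^uw$ and $\Delta_\beta W(u)=W(u+\beta)-W(u)$.

### 6.1 The Pooled Task

**Lemma 12** *Let $p\ge2$, $2^{p-2}\le K$, $1\le n\le d/2$ and $[u_0,u_0+p\beta]\subseteq[0,1]$. Put $\gamma=(-1/2)^{p-2}\Delta_\beta^pW(u_0)$. If $n=1$ or $p\le3$, every offline learner has, on some instance, expected pooled loss at least*
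$$\frac{|\gamma|}{4}\Big(1-\frac{Ml}{n}\binom lp(p\beta)^p\Big).\tag{7}$$

**Proof** **#1 Construct the instances.** Identify $2n$ points shattered by $\mathcal F$ with $\{1,\dots,n\}\times\{\pm1\}$, and let $X=(I,B)$ be uniform on them. Independently, give each sample a hidden uniform $V\in[0,1]$ and one of the following hidden types:

- *low*, with probability $u_0$;
- *core*, with probability $2\beta$;
- *shell $j$*, with probability $\beta$, for each $j=1,\dots,p-2$;
- *high*, otherwise.

Core and shell samples form the *window*, which has mass $p\beta$.

The groups are the vectors $s\in\{\pm1\}^{p-2}$, with equal weights. Put $\chi(s)=\prod_js_j$. Group $s$ stacks the types, starting with the core. For $j=1,2,\dots$ in turn, it puts shell $j$ on top of the stack if $s_j=1$, and underneath otherwise. Finally it puts the low type at the bottom and the high type on top.

Instances are indexed by $\sigma\in\{\pm1\}^n$. Group $s$ orders the core by $\chi(s)\sigma_IBV$ and every other type by $V$. Its $U_s$ is the percentile rank in this order.

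**#2 Compute the targets.** If $s$ has $q$ negative entries, the core occupies the ranks $[u_0+q\beta,\,u_0+(q+2)\beta]$. Its upper half consists of the samples with $(-1)^q\sigma_IB=1$. Outside the core, $B$ is independent of rank. Hence
$$P_w\{(i,1)\}-P_w\{(i,-1)\}=\frac{\sigma_i}{n2^{p-2}}\sum_{q=0}^{p-2}\binom{p-2}{q}(-1)^q\Delta_\beta^2W(u_0+q\beta)=\frac{\sigma_i\gamma}{n}.$$
Since $I$ is independent of each $U_s$, it follows that $P_w\{(i,b)\}=(1+b\sigma_i\gamma)/(2n)$. By shattering, two targets are at distance $|\gamma|/n$ times the Hamming distance of their indices.

**#3 Show that few window samples reveal nothing.** Condition on the lists and on all variables of the samples, including the hidden ones. We claim that the answer to a list with fewer than $p$ window samples has a law independent of $\sigma$. This is clear if the list has at most one core sample. Otherwise it misses some shell $j$, and there are two cases.

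If $n=1$, flipping $s_j$ reverses the core and changes nothing else in the list. This is exactly the effect of flipping $\sigma$, so the law is unchanged.

If $p=3$, the list has exactly two core samples and no shell sample. The two groups order these two samples oppositely and otherwise agree. Each of the two orders has probability $1/2$ for every $\sigma$.

**#4 Apply Assouad's argument** (Tsybakov, 2009). By Step #3, flipping $\sigma_i$ can affect only a list that has at least $p$ window samples and contains a sample with $I=i$. Let $e_i$ be the expected number of such lists. It bounds the total variation between the two experiments.

The types are independent of the $X$'s, and hence of the offline lists. Therefore $\sum_ie_i\le Ml\binom lp(p\beta)^p$.

Let $\hat\sigma$ index a target nearest to the learner's output. The loss is at least $|\gamma|/(2n)$ times the Hamming distance between $\hat\sigma$ and $\sigma$. For uniform $\sigma$, coordinate $i$ is wrong with probability at least $(1-e_i)/2$. Summing over $i$ gives Eq. (7). ∎

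### 6.2 The Groupwise Task

**Lemma 13** *Suppose $w$ jumps by at least $\kappa>0$ at distinct points $t_1,\dots,t_m\in(0,1)$. For all small $\beta$, every offline learner has, on some instance, expected groupwise loss at least*
$$2^{-m}\kappa\beta\Big(1-M\binom l{2m}(2m\beta)^{2m}\Big).$$

**Proof** Take disjoint windows $[t_i-\beta,t_i+\beta]\subset[0,1]$ and a hidden uniform $V$. Identify two points separated by some $A\in\mathcal F$ with $\pm1$, where $1\in A$. In window $i$, put $X=\operatorname{sign}(V-t_i)$. Elsewhere let $X$ be a fair sign. Then $X$ is independent of window membership.

For $s\in\{\pm1\}^m$, put $U_s=t_i+s_i(V-t_i)$ in window $i$ and $U_s=V$ elsewhere. Instance $\sigma\in\{\pm1\}$ gives equal weights to the $2^{m-1}\le K$ vectors with $\prod_is_i=\sigma$. We have
$$P_{w,s}(A)=\frac12+\frac12\sum_is_i\gamma_i,\qquad \gamma_i=\Delta_\beta^2W(t_i-\beta)\ge\kappa\beta.$$
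The all-ones group has weight $2^{1-m}$ in instance $+1$. Its value exceeds that of every group in instance $-1$ by at least $\kappa\beta$. The two targets are therefore at Wasserstein distance at least $2^{1-m}\kappa\beta$.

A list with fewer than $2m$ window samples has at most one in some window $i$. Its order does not depend on $s_i$, and the remaining signs are uniform in both instances. The total variation between the experiments is thus at most $M\binom l{2m}(2m\beta)^{2m}$. Le Cam's two-point bound gives the claim. ∎

**Proof of Theorem 3(b)** Let $w$ jump by $\kappa$ at $t\in(0,1)$. Near $t$,
$$W(u)=W(t)+w(t-)(u-t)+\kappa(u-t)_++o(|u-t|).$$
Taking $u_0=t-(p-1)\beta$ gives $\Delta_\beta^pW(u_0)=\kappa\beta+o(\beta)$. For small $\varepsilon$, we can therefore choose $\beta=O(\varepsilon)$ with $|\gamma|\ge8\varepsilon$. By Eq. (7), loss at most $\varepsilon$ requires $M\ge cn\varepsilon^{-p}$, and is impossible if $l<p$.

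The choices $(p,n)=(m+1,1)$ and $(p,n)=(\min\{m+1,3\},\lfloor d/2\rfloor)$ give both terms of $\Phi$ and the list threshold for the pooled task.

The barycenter of a groupwise estimate has pooled loss at most its groupwise loss. Since $\min\{2m,3\}=\min\{m+1,3\}$, the term involving $d$ carries over. Lemma 13 with $\beta=2^{m+1}\varepsilon/\kappa$ gives the term $\varepsilon^{-2m}$ and impossibility for $l<2m$. ∎

### 6.3 Profiles without Jumps

The characterization of Halpern et al. (2024) has the following analogue, with the exact number of groups at which it takes effect.

**Corollary 14** *The pooled task can be solved to arbitrary accuracy if and only if $K<2^{l-1}$ or $w$ agrees almost everywhere with a polynomial of degree less than $l$.*

**Proof** The condition $K<2^{l-1}$ is equivalent to $l\ge m+1$, so it suffices by Theorem 3(a).

In a list of $l$ fresh samples, the $i$th from the bottom has law
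$$A\mapsto\sum_k\lambda_k\,\mathbb E\Big[l\binom{l-1}{i-1}U_k^{i-1}(1-U_k)^{l-i}1_A(X)\Big].$$
These weights span the polynomials of degree less than $l$. Such profiles are therefore learned by combining the empirical laws of the positions in disjoint lists.

For any other profile, the continuous function $W$ is not a polynomial of degree at most $l$, so some $\Delta_\beta^{l+1}W(u_0)$ is nonzero. If $K\ge2^{l-1}$, Lemma 12 with $p=l+1$ and $n=1$ bounds the loss away from zero for every $M$. ∎

**Corollary 15 (Best-of-$N$)** *Fix $K$, $l\ge r=\lfloor\log_2K\rfloor+2$ and a sufficiently small $\varepsilon$. For $w(u)=Nu^{N-1}$ and large $N$, the pooled task has $M^*(\varepsilon)=\tilde\Theta(N^r+dN^{\min\{r,3\}})$.*

**Proof** The upper bound follows from $\|w\|_\infty=N$. For the lower bound, use Lemma 12 with the two choices of $(p,n)$ above, $\beta=1/N$ and $u_0=1-p/N$. Then
$$\Delta_\beta^pW(u_0)=\sum_{j=0}^p(-1)^j\binom pj(1-j/N)^N\longrightarrow(1-e^{-1})^p>0.\qquad∎$$

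## 7. Discussion on Interaction, Noise and Adversarial Training

**Interaction.** The growing exponents are caused by fixing the lists in advance.

**Proposition 16** *If $l\ge2m$ and lists may depend on earlier answers, both tasks can be solved with $\tilde O(d\|w\|_\infty^2\varepsilon^{-2})$ lists.*

The proof is in Appendix A. By Theorem 3(b), the gap is polynomial for every $K\ge2$.

**Noisy preferences.** Our upper bounds use the answers only through probes. This gives two extensions.

(1) Suppose each answer passes independently through a known channel whose matrix on the orders of the list is invertible. An example is replacement by a uniformly random order with known probability below one. Applying the inverse matrix to the empirical law restores accurate probes at a constant factor in cost. The lower bounds persist because a learner can simulate the channel. Theorem 3 thus holds with constants that also depend on the channel.

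(2) Suppose one group has weight at least $1/2+\alpha$ and all other users answer arbitrarily. A majority vote over $\tilde O(\alpha^{-2})$ repetitions recovers that group's answer to any pair. By the case $K=1$, its preferred distribution can be learned from $\tilde O(d\|w\|_\infty^2\alpha^{-2}\varepsilon^{-2})$ offline pairs.

**Adversarial training.** Our estimate can serve as the real distribution in an adversarial game. Given a class $\mathcal Q$ of generator distributions, let $\hat Q$ minimize $\|Q-\hat P\|_{\mathcal F}$. The triangle inequality gives
$$\|\hat Q-P_w\|_{\mathcal F}\le\inf_{Q\in\mathcal Q}\|Q-P_w\|_{\mathcal F}+2\|\hat P-P_w\|_{\mathcal F}.$$
If $\mathcal F$ contains the sets on which one generator density exceeds another, the minimum-distance argument of Yatracos (1985) also gives
$$\mathrm{TV}(\hat Q,P_w)\le3\inf_{Q\in\mathcal Q}\mathrm{TV}(Q,P_w)+2\|\hat P-P_w\|_{\mathcal F}.$$

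## 8. Conclusion

We determined the list length and, up to logarithms, the number of offline rankings needed to learn preferred distributions from users with hidden group affiliation. The shortest sufficient list length is also the exponent of the annotation cost. The cost that grows with the critic's dimension is paid entirely in pairs or triples.

The results are statistical and treat $K$ as fixed. The constants grow quickly with $K$, and we have not optimized computation. The upper bounds require the learner to design the lists. Three questions remain open: the exact rates for general smooth profiles, the groupwise threshold for profiles with fewer than $m$ jumps, and the rates under noise that increases as two samples become similar.

## Appendix A. Proof of Proposition 16

**Proof** Following Mao and Wu (2022), we use a few comparisons as a signature of the group. For each dyadic $h\in[\tau,1]$, take $\eta=\tau/h$ and $N=dh^{-2}$ samples. Maintain a set $\mathcal K$ of comparisons, initially empty.

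A pass begins by demixing $\mathcal K$ to obtain $\hat\mu$. For each atom $v$, run merge sort on the $N$ samples. To answer a comparison $e$, demix $\mathcal K\cup\{e\}$. If both extensions of $v$ have estimated mass above $\eta$, add $e$ to $\mathcal K$ and start a new pass. Otherwise answer with the more massive extension.

Assume all probes are accurate. At a restart, both extensions have positive true mass, so the number of distinct group patterns on $\mathcal K$ increases. There are therefore at most $K$ passes, and we abort if this number is exceeded. Each demixing uses a bounded number of probes. The cost is $\tilde O(N\eta^{-2})=\tilde O(d\tau^{-2})$.

Consider the last pass and a heavy group $k$ with pattern $v$. Its own extension always has estimated mass above $\eta$, so the sort for $v$ returns its exact order.

For a grid point $t$, give mass $1/N$ to each of the top $\lfloor(1-t)N\rfloor$ samples. This set and the set of samples with $U_k>t$ are nested, and w.h.p. their sizes differ by $\tilde O(\sqrt N)$. By Eq. (3), the resulting measure is within $\tilde O(h)$ of $G_{k,t}$.

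Eqs. (1) and (2) and Lemma 7 now give groupwise loss $\tilde O(\tau\|w\|_\infty)$, exactly as in Proposition 8. Taking the barycenter solves the pooled task. ∎
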